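\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{tikz}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\usetikzlibrary{shapes.misc}
\tikzset{vtx/.style={circle,inner sep=2pt,thick,draw,fill=white},
  sel/.style={vtx,fill=black},
  cov/.style={cross out,inner sep=2.5pt,thick,draw}}

\newcommand{\outP}{$\mathcal{P}$\xspace}
\newcommand{\outN}{$\mathcal{N}$\xspace}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\mex}{mex}
\newcommand{\CGG}{\textsc{Closed Geodetic Game}\xspace}
\newcommand{\UEG}{\textsc{Undirected Edge Geography}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[theorem]

\title{The Closed Geodetic Game: an algorithm for outerplanar graphs and hardness at treewidth two}
\author{Claude}
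\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{geodetic closure} of a vertex set $S$ consists of $S$ and of every vertex on a shortest path with both ends in $S$. In \CGG, two players take turns selecting a vertex outside the geodetic closure of the vertices selected so far, and a player who cannot move loses.

The game goes back to Buckley and Harary in 1985. Its Sprague-Grundy values can be computed in polynomial time on trees, as shown by Ara\'ujo \emph{et al.}, and on block graphs and cacti, as shown by Dailly, Gahlawat and Myint. The case of outerplanar graphs was left open, and so was the complexity of the game on general graphs.

We settle both questions. We compute the Sprague-Grundy value in time $O(n^3)$ for every $n$-vertex graph in which each block is outerplanar or complete, a class that contains all block graphs, cacti and outerplanar graphs. We then prove that deciding the winner, with no vertex initially selected, is PSPACE-complete. This holds even for bipartite graphs of treewidth two that become forests when a single vertex is deleted.
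\end{abstract}

\section{Introduction}

\subsection{Geodetic sets and geodetic games}

All graphs in this paper are finite, simple and undirected. For two vertices $u,v$ of a connected graph $G$, we write $d(u,v)$ for their distance and $\I(u,v)$ for the set of vertices $x$ with $d(u,x)+d(x,v)=d(u,v)$. The \emph{geodetic closure} of a set $S\subseteq V(G)$ is $\I(S)=\bigcup_{u,v\in S}\I(u,v)$, and $S$ is \emph{geodetic} when $\I(S)=V(G)$. Finding a smallest geodetic set is NP-hard~\cite{atici}, but it can be done in polynomial time on outerplanar graphs~\cite{mezzini}.

Harary~\cite{harary} proposed games in which two players build such a set together, and Buckley and Harary developed two rulesets. Both start from $S=\emptyset$ and stop once $S$ is geodetic. In \textsc{Geodetic Game}~\cite{bh-geodetic}, a move adds any new vertex to $S$. In \CGG~\cite{bh-closed}, also known as the \emph{closed interval game}, the new vertex has to lie outside $\I(S)$. We study the second game, always under \emph{normal play}: a player with no legal move loses.

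\subsection{The complexity of \CGG and of its variants}

Ara\'ujo, Brito, Folz, de Freitas and Sampaio~\cite{araujo24} solved \CGG on trees using Sprague-Grundy theory. Dailly, Gahlawat and Myint~\cite{dgm} then obtained a quadratic algorithm for block graphs and a polynomial one for cacti. These algorithms split a position at articulation points. The authors of~\cite{dgm} asked for weaker conditions under which positions still split into independent parts, and singled out outerplanar graphs as the next class to consider.

Hardness results were known for two variants. The \emph{closed hull game}, in which the convex hull replaces the geodetic closure, is PSPACE-complete~\cite{araujo24}. So is the optimization variant of \CGG, in which the first player tries to end the game within a given number of moves~\cite{araujo26}. The PSPACE-hardness of \CGG itself is stated as an open problem by Costa, Almeida and Sampaio~\cite{costa}.

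We answer both questions.
\begin{itemize}
\item \textbf{Sprague-Grundy values can be computed in time $O(n^3)$ when every block is outerplanar or complete} (Theorem~\ref{thm-outerplanar}). A single recurrence thus handles outerplanar graphs and both classes of~\cite{dgm}, although the earlier algorithms remain faster on trees and block graphs. The recurrence applies whenever the vertices have a circular ordering in which distances satisfy Kalmanson's inequalities (Theorem~\ref{thm-kalmanson}).
\item \textbf{Deciding the winner is PSPACE-complete, even on bipartite graphs of treewidth two} (Theorem~\ref{thm-hardness}). The hard instances are $2$-outerplanar, have pathwidth at most three, and have a vertex that meets all their cycles.
\end{itemize}
Outerplanar graphs are characterized by the two forbidden minors $K_{2,3}$ and $K_4$. Our results show that the game is still polynomial when only $K_{2,3}$ is forbidden (Corollary~\ref{cor-k23}), and is PSPACE-complete when only $K_4$ is forbidden.

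\subsection{Game notation}

For any $S\subseteq V(G)$, the \emph{position} $(G,S)$ is the graph $G$ with the vertices of $S$ \emph{selected}. We do not require $S$ to be reachable by legal play. The vertices of $\I(S)$ are \emph{covered}, and the \emph{options} of $(G,S)$ are the positions $(G,S\cup\{x\})$ with $x$ uncovered. The \emph{outcome} of a position is \outN if the player about to move can force a win, and \outP otherwise. A move is \emph{winning} if it leads to a \outP position. We identify $G$ with the position $(G,\emptyset)$.

The \emph{Sprague-Grundy value}, or simply \emph{value}, is defined by
\[
\gr(G,S)=\mex\{\gr(G,S\cup\{x\}) : x\in V(G)\setminus\I(S)\},
\]
where $\mex X$ is the least nonnegative integer missing from $X$. It is at most the number of options. By the Sprague-Grundy theorem~\cite{grundy,sprague}, a position of a finite impartial game is \outP exactly when its value is $0$, and the value of a disjoint sum of games is the \emph{nim-sum} (bitwise XOR, written $\oplus$) of their values. We often use the fact that the nonnegative integers below a given power of two are closed under $\oplus$.

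The game on a disconnected graph is the disjoint sum of the games on its components, so we only consider connected graphs. A \emph{block} is a maximal connected subgraph with no articulation point of its own.

\subsection{Outline of the paper}

Section~\ref{sec-general} contains two general lemmas on pendant paths, which are needed for the hardness proof. Section~\ref{sec-algorithm} presents the cubic algorithm and can be read independently. Section~\ref{sec-hardness} proves PSPACE-completeness, and Section~\ref{sec-future} lists some remaining questions.

\section{General results on pendant paths}
\label{sec-general}

To \emph{attach a heap of size $h\geq 0$} at a vertex $z$ is to add $h$ new vertices $z_1,\ldots,z_h$ and the path $zz_1\cdots z_h$. The heap itself is the set $\{z_1,\ldots,z_h\}$, and $z_j$ is \emph{beyond} $z_i$ if $j>i$. The \emph{current size} of a heap is its number of uncovered vertices. To \emph{reduce the heap to $h'$} is to select $z_{h-h'}$. The following lemma, a variant of the decomposition at articulation points used in~\cite{araujo24,dgm}, justifies this vocabulary from \textsc{Nim}.

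\begin{lemma}
\label{lem-heaps}
Let $G$ be obtained by attaching heaps to a connected graph $C$. Let $\pi:V(G)\to V(C)$ fix $V(C)$ and send each heap to the vertex at which it is attached. Let $S\subseteq V(G)$ be nonempty and not contained in a single heap.
\begin{enumerate}
\item[(i)] A heap vertex is covered if and only if it, or a vertex beyond it, is selected.
\item[(ii)] A vertex of $C$ is covered in $(G,S)$ if and only if it is covered in $(C,\pi(S))$.
\item[(iii)] Assume that all of $C$ is covered, or that every heap is attached at a vertex of $\pi(S)$. Then $\gr(G,S)$ is the nim-sum of $\gr(C,\pi(S))$ and of the current sizes of the heaps.
\end{enumerate}
\end{lemma}

\begin{proof}
A path containing a heap vertex $x$ has an end at $x$ or beyond $x$. Conversely, a path from such a vertex to a selected vertex outside the heap contains $x$. This proves (i).

If $u,v\in S$ are not in the same heap, then $\I(u,v)\cap V(C)=\I(\pi(u),\pi(v))$, and the latter set is the same in $C$ as in $G$. If they are in the same heap, then $\I(u,v)$ misses $C$, while $\pi(u)=\pi(v)$ lies on every path from $u$ to a selected vertex outside that heap. This proves (ii).

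By (i), the moves in a heap of current size $h$ reduce it to $0,\ldots,h-1$, and no other move changes its size. If $C$ is covered, these are the only moves, and $\gr(C,\pi(S))=0$. If every heap is attached at a vertex of $\pi(S)$, then moves in heaps do not change $\pi(S)$, so by (ii) they have no effect on $C$. Each assumption persists during the rest of the game. In both cases the position is therefore a disjoint sum, which gives (iii).
\end{proof}

Two large heaps are enough to dictate the opening move.

\begin{lemma}
\label{lem-first}
Let $a$ be a vertex of a connected graph $G$, and let $L\geq |V(G)|$ be such that $L+1$ is a power of two. Let $G^+$ be obtained by attaching two heaps of size $L$ at $a$. Then $G^+$ is \outN if and only if $(G,\{a\})$ is \outP.
\end{lemma}

\begin{proof}
For $0\leq h<L$, let $r_h$ and $r'_h$ be the vertices that reduce the first and the second heap to $h$, and set $r_L=r'_L=a$. Every position on $G$ has value at most $L$. Let $g=\gr(G,\{a\})$. All values on $G^+$ below are given by Lemma~\ref{lem-heaps}(iii).

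The opening move $a$ leads to the value $g\oplus L\oplus L=g$. It remains to show that no other opening move is winning. If the first player selects $u\in V(G)\setminus\{a\}$, let $h=\gr(G,\{a,u\})$. The answer $r_{L\oplus h}$ leads to the value $h\oplus(L\oplus h)\oplus L=0$. If the first player selects a heap vertex, say $r_j$ with $j<L$, the answer $r'_{g\oplus j}$ leads to the value $g\oplus j\oplus(g\oplus j)=0$. Both answers are legal, since one selected vertex covers only itself.
\end{proof}

\section{Sprague-Grundy values of outerplanar graphs}
\label{sec-algorithm}

A $2$-connected graph cannot be split at articulation points. We instead place the vertices on a circle, and show that the selected vertices cut this circle into independent games, even when many edges join different arcs.

\subsection{Graphs with a Kalmanson ordering}

A circular ordering of $V(G)$ is a \emph{Kalmanson ordering} if any four distinct vertices $p,q,r,s$ that appear in this order satisfy
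\begin{equation}
\label{eq-kalmanson}
d(p,r)+d(q,s)\ \geq\ \max\{d(p,q)+d(r,s),\ d(p,s)+d(q,r)\}.
\end{equation}
These inequalities were introduced for the travelling salesman problem~\cite{kalmanson}. We denote by $[p,q]^\circ$ the \emph{arc} formed by the vertices strictly after $p$ and strictly before $q$, with the convention $[p,p]^\circ=V(G)\setminus\{p\}$.

The next lemma says that only two selected vertices matter when deciding whether a vertex $x$ is covered (see Figure~\ref{fig-arcs}). Its proof is a special case of the known monotonicity of $d(u,x)+d(x,v)-d(u,v)$ along a Kalmanson ordering cut at $x$; see for example~\cite{khp}.

\begin{lemma}
\label{lem-arc}
Fix a Kalmanson ordering of $G$. Let $S\neq\emptyset$ and $x\notin S$. Let $p$ be the last vertex of $S$ before $x$, and let $q$ be the first vertex of $S$ after $x$. Then $x\in\I(S)$ if and only if $x\in\I(p,q)$.
\end{lemma}

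\begin{proof}
One direction is immediate. For the other, let $x\in\I(u,v)$ with $u,v\in S$. Since $x\notin S$, we have $u\neq v$. Name them so that the order is $x,q,u,v,p$, where possibly $q=u$ or $v=p$.

If $q\neq u$, then \eqref{eq-kalmanson} applied to $x,q,u,v$ gives
\[
d(x,u)+d(q,v)\geq d(x,q)+d(u,v)=d(x,q)+d(u,x)+d(x,v).
\]
Hence $d(q,v)\geq d(q,x)+d(x,v)$, that is, $x\in\I(q,v)$. This also holds if $q=u$. If $v=p$, we are done. Otherwise, \eqref{eq-kalmanson} applied to $x,q,v,p$ gives
\[
d(x,v)+d(q,p)\geq d(x,p)+d(q,v)=d(x,p)+d(q,x)+d(x,v),
\]
and so $x\in\I(p,q)$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\foreach \i in {1,4,8} {\node[sel] (v\i) at (90-36*\i:1.5) {};}
\foreach \i in {0,2,3,7,9} {\node[cov] (v\i) at (90-36*\i:1.5) {};}
\foreach \i in {5,6} {\node[vtx] (v\i) at (90-36*\i:1.5) {};}
\foreach \i in {0,...,9} {\node at (90-36*\i:1.9) {$v_{\i}$};}
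\draw (v0)--(v1)--(v2)--(v3)--(v4)--(v5)--(v6)--(v7)--(v8)--(v9)--(v0);
\draw (v0)--(v3)--(v7);
\end{tikzpicture}
\caption{Selected vertices are black and the other covered vertices are crossed. The vertex $v_0$ lies in $\I(v_1,v_4)$, so Lemma~\ref{lem-arc} places it in $\I(v_8,v_1)$ as well.}
\label{fig-arcs}
\end{figure}

\begin{theorem}
\label{thm-kalmanson}
Given a connected $n$-vertex graph $G$, a Kalmanson ordering of $G$ and a possibly empty set $S\subseteq V(G)$, the value $\gr(G,S)$ for \CGG can be computed in time $O(n^3)$.
\end{theorem}

\begin{proof}
The algorithm stores one integer $g(p,q)$ for each ordered pair of vertices, including the pairs with $p=q$.

\medskip
\noindent\textbf{The algorithm \texttt{GrundyArcs($G$,$S$)}.}
\begin{enumerate}
\item Compute all distances in $G$.
\item For every pair $(p,q)$, by increasing size of $[p,q]^\circ$, set
\[
g(p,q)=\mex\bigl\{g(p,x)\oplus g(x,q) : x\in[p,q]^\circ\setminus\I(p,q)\bigr\}.
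\]
\item If $S$ consists of $s_1,\ldots,s_t$ in circular order, with $t\geq1$, return $\bigoplus_{i=1}^{t} g(s_i,s_{i+1})$, where $s_{t+1}=s_1$.
\item If $S=\emptyset$, return $\mex\{g(p,p):p\in V(G)\}$.
\end{enumerate}
Step~2 is well defined, because $[p,x]^\circ$ and $[x,q]^\circ$ are both smaller than $[p,q]^\circ$.

\begin{claim}
The algorithm returns $\gr(G,S)$.
\end{claim}

\begin{proof}
Define recursively an impartial game $\Gamma(p,q)$ whose options are the disjoint sums $\Gamma(p,x)+\Gamma(x,q)$, for $x\in[p,q]^\circ\setminus\I(p,q)$. By the Sprague-Grundy theorem, its value is $g(p,q)$. For nonempty $S$, let $\Gamma(S)=\Gamma(s_1,s_2)+\cdots+\Gamma(s_t,s_{t+1})$.

The arcs $[s_i,s_{i+1}]^\circ$ partition $V(G)\setminus S$. By Lemma~\ref{lem-arc}, a vertex $x$ of the $i$-th arc is a legal move in $(G,S)$ exactly when it defines a move in $\Gamma(s_i,s_{i+1})$. That move turns $\Gamma(S)$ into $\Gamma(S\cup\{x\})$. By induction on $|V(G)\setminus S|$, the games $(G,S)$ and $\Gamma(S)$ have the same value, so Step~3 is correct. In particular $\gr(G,\{p\})=g(p,p)$, so Step~4 is correct too.
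\end{proof}

Step~1 takes time $O(n^3)$ using a breadth-first search from each vertex. Afterwards, membership in $\I(p,q)$ is tested in constant time. Each of the $n^2$ entries of Step~2 is the $\mex$ of fewer than $n$ integers, so it is smaller than $n$ and is computed in time $O(n)$. Steps~3 and~4 take linear time.
\end{proof}

The table also provides a strategy. Selecting $x$ between consecutive selected vertices $p$ and $q$ changes the value by the nim-addition of $g(p,q)\oplus g(p,x)\oplus g(x,q)$. Once the table is built, a winning move can thus be found in time $O(n)$ whenever there is one.

\subsection{Graphs with outerplanar or complete blocks}

In a circular ordering, two edges \emph{cross} if their four ends are distinct and alternate around the circle. It is well known that distances along the outer face of a plane graph satisfy~\eqref{eq-kalmanson}; see for example~\cite{chentan}. The usual uncrossing argument also tolerates crossings inside cliques.

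\begin{lemma}
\label{lem-crossing}
A circular ordering of a connected graph in which the four ends of any two crossing edges form a clique is a Kalmanson ordering.
\end{lemma}

\begin{proof}
Let $p,q,r,s$ be distinct and in this order. We prove that $d(p,q)+d(r,s)\leq d(p,r)+d(q,s)$. The other inequality is the same statement for $q,r,s,p$.

Place the vertices on a circle and draw the edges as chords. A shortest path from $p$ to $r$ and a shortest path from $q$ to $s$ are then curves in a disk with alternating ends, so they meet. If they share a vertex $z$, then
\[
d(p,q)+d(r,s)\leq d(p,z)+d(z,q)+d(r,z)+d(z,s)=d(p,r)+d(q,s).
\]
Otherwise, an edge $p'r'$ of the first path crosses an edge $q's'$ of the second, where $p'$ precedes $r'$ and $q'$ precedes $s'$ on these paths. By assumption, $p'q'$ and $r's'$ are edges. Therefore
\[
d(p,q)+d(r,s)\leq \bigl(d(p,p')+1+d(q',q)\bigr)+\bigl(d(r,r')+1+d(s',s)\bigr)=d(p,r)+d(q,s).\qedhere
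\]
\end{proof}

\begin{theorem}
\label{thm-outerplanar}
Let $G$ be an $n$-vertex graph in which every block is outerplanar or complete. The Sprague-Grundy value of $G$ for \CGG, and more generally that of any position $(G,S)$, can be computed in time $O(n^3)$. In particular, this holds for all outerplanar graphs.
\end{theorem}

\begin{proof}
We may assume that $G$ is connected. By Theorem~\ref{thm-kalmanson} and Lemma~\ref{lem-crossing}, it suffices to construct a circular ordering in which any two crossing edges lie in the same complete block.

Order each complete block arbitrarily. Every other block is $2$-connected and outerplanar. We order it along its outer cycle, which can be found in linear time~\cite{mitchell}, so that its edges do not cross.

Start with one block and add the others one at a time, each new block sharing exactly one vertex $z$ with the part already ordered. If the circular ordering of the new block is $z,z_1,\ldots,z_t$, insert $z_1,\ldots,z_t$ immediately after $z$. No old vertex lies strictly between two vertices of the sequence $z,z_1,\ldots,z_t$, so no new edge crosses an old one. Crossings among the old edges, and among the new edges, are unchanged. The final ordering has the required property and is built in time $O(n^2)$.
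\end{proof}

\begin{corollary}
\label{cor-k23}
The Sprague-Grundy value of an $n$-vertex graph with no $K_{2,3}$ minor can be computed in time $O(n^3)$.
\end{corollary}

\begin{proof}
We recall the classical argument showing that each block is outerplanar or is $K_4$. A block that is not outerplanar and has no $K_{2,3}$ minor contains a subdivision of $K_4$. Every proper subdivision of $K_4$ has a $K_{2,3}$ minor, so the block contains $K_4$ itself. By $2$-connectivity, a fifth vertex would lie on a path joining two vertices of this $K_4$ and avoiding the other two, which again gives a proper subdivision. Hence Theorem~\ref{thm-outerplanar} applies.
\end{proof}

\section{Hardness for graphs of treewidth two}
\label{sec-hardness}

We now show that the game becomes hard when many outerplanar graphs are glued along one common edge. The reduction is from \UEG. A position $(H,s)$ of that game consists of a graph $H$ and a token on a vertex $s$. A move slides the token along an incident edge and deletes this edge, and a player who cannot move loses.

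\begin{theorem}[Fraenkel, Scheinerman and Ullman~\cite{fsu}]
\label{thm-ueg}
Deciding whether the first player wins a given position of \UEG is PSPACE-complete.
\end{theorem}

Here is the idea of the construction. The common edge is $ab$, and $a$ is selected first. As soon as someone plays closer to $b$ than to $a$, the game breaks into a disjoint sum. Until then, the value that this sum \emph{would} have serves as a register, and we store the location of the token in it. Each edge of $H$ corresponds to one move that updates the register. A player who writes anything other than the label of a vertex loses, because the opponent can then break the game into a sum of value~$0$.

\begin{theorem}
\label{thm-hardness}
Deciding whether the first player wins \CGG on a given graph, with no vertex initially selected, is PSPACE-complete. This remains true for connected bipartite graphs that have treewidth two and pathwidth at most three, are $2$-outerplanar, and contain a vertex whose deletion leaves a forest.
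\end{theorem}

\begin{proof}
Each vertex is selected at most once and legal moves are recognized in polynomial time, so a depth-first search of the game tree uses polynomial space. For hardness, let $(H,s)$ be a position of \UEG and let $n=|V(H)|$. We construct a graph $G$ with a vertex $a$ such that $(G,\{a\})$ and $(H,s)$ have the same outcome, and then apply Lemma~\ref{lem-first}.

\medskip
\noindent\textbf{The labels.}
Let $k$ be the least power of two greater than $n^3$. We give each vertex $v$ of $H$ an odd label $\ell(v)\in\{1,3,\ldots,2k-1\}$, using the standard greedy construction of a Sidon set. Each new label is chosen to differ from all nim-sums of three earlier labels, repetitions allowed. This excludes at most $n^3$ of the $k$ candidates. The labels are then distinct, and no four distinct labels have nim-sum~$0$. Let $\Lambda$ be the set of labels.

For an edge $e=uv$ of $H$, let $\delta_e=\ell(u)\oplus\ell(v)$. For every $t\in V(H)$,
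\begin{equation}
\label{eq-sidon}
\ell(t)\oplus\delta_e\in\Lambda\quad\Longleftrightarrow\quad t\in\{u,v\}.
\end{equation}
Indeed, nim-adding $\delta_e$ exchanges $\ell(u)$ and $\ell(v)$, while the nim-sum of three distinct labels is neither one of these three nor a fourth label. Since $0<\delta_e<2k$, we can write $\delta_e=m_e\oplus w_e$, where $m_e\leq k$ is a power of two and $0\leq w_e<m_e$.

\medskip
\noindent\textbf{The graph.}
The graph $G$ is the union of the following subgraphs, called \emph{pages} (see Figure~\ref{fig-pages}). All pages contain the edge $ab$, and two pages share no vertex other than $a$ and $b$.
\begin{enumerate}
\item For each $e\in E(H)$, the \emph{move page} $M_e$ consists of a $4$-cycle $a\,x_e\,y_e\,b$ and of two heaps attached at $y_e$, of sizes $m_e-1$ and $(m_e-1)\oplus w_e$.
\item The \emph{test page} $Z$ consists of a cycle $a_0a_1\cdots a_k\,b_k\cdots b_1b_0$ of length $2k+2$, where $a_0=a$ and $b_0=b$, and of some leaves. For $1\leq i\leq k$, two leaves are attached at $a_i$. For $1\leq j\leq k$, two leaves are attached at $b_j$ if $2(k-j)+1\notin\Lambda$, and none otherwise. We view each leaf as a heap of size~$1$.
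\item The \emph{heap page} $R$ consists of the edge $ab$ and of three heaps attached at $b$, of sizes $2k-1$, $2k-1$ and
\[
c=\ell(s)\oplus\bigoplus_{e\in E(H)}m_e.
\]
\end{enumerate}
Note that $c<2k$. Let $A$ consist of $a$, the vertices $x_e$, and the vertices $a_i$ with their leaves. Let $B=V(G)\setminus A$. Then $d(u,b)=d(u,a)+1$ for $u\in A$, and $d(u,a)=d(u,b)+1$ for $u\in B$. The set $A$ induces a tree.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node[vtx,label=left:$a$] (a) at (0,1.2) {};
\node[vtx,label=left:$b$] (b) at (0,0) {};
\node[vtx,label=above:$x_e$] (x) at (1.2,1.2) {};
\node[vtx,label=below:$y_e$] (y) at (1.2,0) {};
\draw (a)--(x)--(y)--(b);
\draw[very thick] (a)--(b);
\foreach \i in {1,2,3} {\node[vtx] (h\i) at (1.3+0.6*\i,0.4) {};}
\node[vtx] (h4) at (1.9,-0.4) {};
\draw (h4)--(y)--(h1)--(h2)--(h3);
\node at (1.3,-1.2) {$M_e$};
\begin{scope}[xshift=5.5cm]
\foreach \i in {0,...,4} {
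  \node[vtx] (a\i) at (1.3*\i,1.2) {};
  \node[vtx] (b\i) at (1.3*\i,0) {};
}
\node at (-0.35,1.2) {$a$};
\node at (-0.35,0) {$b$};
\draw (a0)--(a1)--(a2)--(a3)--(a4)--(b4)--(b3)--(b2)--(b1)--(b0);
\draw[very thick] (a0)--(b0);
\foreach \i in {1,...,4} {
  \node at (1.3*\i-0.25,0.92) {$a_{\i}$};
  \node at (1.3*\i-0.25,0.28) {$b_{\i}$};
  \node[vtx] (l\i) at (1.3*\i-0.25,1.8) {};
  \node[vtx] (r\i) at (1.3*\i+0.25,1.8) {};
  \draw (l\i)--(a\i)--(r\i);
}
\foreach \i in {2,3} {
  \node[vtx] (c\i) at (1.3*\i-0.25,-0.6) {};
  \node[vtx] (d\i) at (1.3*\i+0.25,-0.6) {};
  \draw (c\i)--(b\i)--(d\i);
}
\node at (2.6,-1.2) {$Z$};
\end{scope}
\end{tikzpicture}
\caption{A move page for $\delta_e=6$, and the test page for the small parameters $k=4$ and $\Lambda=\{1,7\}$. The pages are glued along the thick edge.}
\label{fig-pages}
\end{figure}

\medskip
\noindent\textbf{Splitting the game into pages.}
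We first describe how the pages interact.

\begin{claim}
\label{clm-pages}
Let $S\subseteq V(G)$ contain $a$.
\begin{enumerate}
\item[(i)] If $S\subseteq A$, then $\I(S)$ is the vertex set of the smallest subtree of $G[A]$ containing $S$.
\item[(ii)] If $S$ meets $B$, then
\[
\gr(G,S)=\bigoplus_{Q}\gr\bigl(Q,(S\cap V(Q))\cup\{b\}\bigr),
\]
where $Q$ ranges over the pages.
\end{enumerate}
\end{claim}

\begin{proof}
A shortest path with both ends in a page stays in that page, since otherwise it would contain a subpath of length at least two between the adjacent vertices $a$ and $b$. If no page contains both $u$ and $v$, then every path between them contains $a$ or $b$, so
\begin{equation}
\label{eq-across}
d(u,v)=\min\{d(u,a)+d(a,v),\ d(u,b)+d(b,v)\}.
\end{equation}

(i) We show that shortest paths between $u,v\in A$ stay in $A$. This is true when a page contains both, because $A$ meets the cycle of that page, if any, in a path shorter than half the cycle. Otherwise, the first term of~\eqref{eq-across} is strictly smaller than the second. Every shortest path then passes through $a$, and the previous case applies to its two halves.

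(ii) Assume first that $b\in S$. A shortest path between selected vertices with no common page passes through $a$ or $b$. It thus splits into two shortest paths, each joining selected vertices of one page. Hence $\I(S)=\bigcup_Q\I(S\cap V(Q))$, where each closure can be taken inside its page. The same holds for all supersets of $S$, so the position is the disjoint sum of its restrictions to the pages.

In general, fix $v\in S\cap B$. We show that
\begin{equation}
\label{eq-virtual}
\I(T\cup\{b\})=\I(T)\qquad\text{for every }T\supseteq S.
\end{equation}
Then $(G,T)$ and $(G,T\cup\{b\})$ always have the same legal moves. By downward induction on $|T|$ they have the same value, and (ii) follows from the case $b\in S$.

Since $b\in\I(a,v)$, proving~\eqref{eq-virtual} amounts to checking that $\I(u,b)\subseteq\I(T)$ for every $u\in T$. If $u\in B$, then $\I(u,b)\subseteq\I(u,a)$. If $u\in A$ and no page contains both $u$ and $v$, then the two terms of~\eqref{eq-across} are equal, so $\I(u,b)\subseteq\I(u,v)$.

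Finally, let $u\in A$ lie in the same page as $v$, and let $W$ be a shortest path from $u$ to $b$. If $W$ contains $a$, then its vertices lie in $\I(u,a)\cup\{b\}\subseteq\I(T)$. Otherwise the page is not $R$, and we write its cycle as $\alpha_0\cdots\alpha_r\beta_r\cdots\beta_0$, with $\alpha_0=a$ and $\beta_0=b$. Let $\alpha_i$ and $\beta_j$ be the vertices of this cycle closest to $u$ and to $v$. The path $W$ ends with $\alpha_i\cdots\alpha_r\beta_r\cdots\beta_0$, which has length $2r+1-i$. As $d(\alpha_i,b)=i+1$, this forces $i=r$. The path $\alpha_r\beta_r\cdots\beta_j$ is a shortest path, so the part of $W$ from $u$ to $\beta_j$ lies in $\I(u,v)$. The remaining part $\beta_j\cdots\beta_0$ lies in $\I(v,a)$.
\end{proof}

\medskip
\noindent\textbf{The values of the pages.}
By Lemma~\ref{lem-heaps}(iii), the value of $R$ with $a$ and $b$ selected is the nim-sum of the current sizes of its three heaps. It is always smaller than $2k$, and $\gr(R,\{a,b\})=c$. The next two claims deal with the other pages.

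\begin{claim}
\label{clm-move}
For each $e\in E(H)$, we have $\gr(M_e,\{a,b\})=m_e$ and $\gr(M_e,\{a,b,x_e\})=w_e$. Moreover, $\gr(M_e,T)<m_e$ whenever $T$ strictly contains $\{a,b\}$.
\end{claim}

\begin{proof}
If $T$ strictly contains $\{a,b\}$, then its projection $\pi(T)$ on the $4$-cycle contains two opposite vertices, so the cycle is covered. By Lemma~\ref{lem-heaps}, the value is the nim-sum of the current sizes of the two heaps. It is smaller than $m_e$, and equals $w_e$ if both heaps are untouched.

From $\{a,b\}$, a player can leave the second heap untouched and give the first heap any size $h\in\{0,\ldots,m_e-1\}$, where $h=m_e-1$ is obtained by selecting $x_e$. The resulting values $h\oplus(m_e-1)\oplus w_e$ run through $\{0,\ldots,m_e-1\}$. Hence the $\mex$ is $m_e$.
\end{proof}

\begin{claim}
\label{clm-test}
We have $\gr(Z,\{a,b\})=2k$, and all options of $(Z,\{a,b\})$ have value smaller than $2k$. The values of the options obtained by selecting a vertex of $B$ form exactly the set $\{0,\ldots,2k-1\}\setminus\Lambda$.
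\end{claim}

\begin{proof}
Let $\{a,b\}\subseteq T\subseteq V(Z)$, and let $i$ and $j$ be the largest indices such that $a_i$ and $b_j$ belong to the projection $\pi(T)$ of $T$ on the cycle. Set $\sigma=\max\{0,k-i-j\}$, and let $\varepsilon\in\{0,1\}$ be the parity of the number of selected leaves. We prove by downward induction on $|T|$ that
\begin{equation}
\label{eq-test}
\gr(Z,T)=2\sigma+\varepsilon.
\end{equation}
By Lemma~\ref{lem-heaps}, a leaf is covered only when it is selected, and the covered vertices of the cycle are those of $\I(\pi(T))$. The path $W=a_i\cdots a_0b_0\cdots b_j$ contains $\pi(T)$ and has length $i+j+1$. It is covered, since its vertices lie in $\I(a,a_i)\cup\I(b,b_j)$.

If $\sigma=0$, then the other path of the cycle between $a_i$ and $b_j$ has length at most $k+1$. It is a shortest path, so the whole cycle is covered. The value is then the parity of the number of unselected leaves. This is $\varepsilon$, because the total number of leaves is even.

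If $\sigma>0$, then $W$ is shorter than half the cycle, so no other vertex of the cycle is covered. There are two kinds of legal moves.
\begin{itemize}
\item A move whose projection is outside $W$ decreases $\sigma$, and so leads to a value below $2\sigma$. All these values occur. Indeed, for $0\leq t<\sigma$ we have $i<k-j-t\leq k$, so $a_{k-j-t}$ and its leaves are legal moves. They lead to the values $2t+\varepsilon$ and $2t+1-\varepsilon$, respectively.
\item A leaf attached to $W$ preserves $\sigma$ and leads to the value $2\sigma+1-\varepsilon$. Such a move exists when $\varepsilon=1$, since some vertex of $W$ then has exactly one of its two leaves selected.
\end{itemize}
For both values of $\varepsilon$, the $\mex$ is $2\sigma+\varepsilon$. This proves~\eqref{eq-test}.

For $T=\{a,b\}$, we have $\sigma=k$ and $\varepsilon=0$, and every move is of the first kind. For $1\leq j\leq k$, selecting $b_j$ gives the value $2(k-j)$. Selecting a leaf at $b_j$ gives the value $2(k-j)+1$, and such a leaf exists exactly when this number is not in $\Lambda$. Since all labels are odd, the claim follows.
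\end{proof}

\medskip
\noindent\textbf{The simulation.}
For $F\subseteq E(H)$, define
\[
S_F=\{a\}\cup\{x_e:e\in F\}\qquad\text{and}\qquad Y(F)=\ell(s)\oplus\bigoplus_{e\in F}\delta_e.
\]
We have $Y(F)<2k$. By Claim~\ref{clm-pages}(i), every vertex outside $S_F$ is a legal move in $(G,S_F)$. By Claim~\ref{clm-move}, when $S_F\cup\{b\}$ is selected, the values of the pages other than $Z$ have nim-sum
\begin{equation}
\label{eq-register}
c\oplus\bigoplus_{e\notin F}m_e\oplus\bigoplus_{e\in F}w_e=\ell(s)\oplus\bigoplus_{e\in F}(m_e\oplus w_e)=Y(F).
\end{equation}

\begin{claim}
\label{clm-deviation}
The position $(G,S_F)$ has a winning move outside $\{x_e:e\in E(H)\}$ if and only if $Y(F)\notin\Lambda$.
\end{claim}

\begin{proof}
A legal move $z$ outside $\{x_e:e\in E(H)\}$ is of one of three types. We compute values with Claim~\ref{clm-pages}(ii).
\begin{enumerate}
\item \emph{$z\in B\cap V(Z)$ and $z\neq b$.} By~\eqref{eq-register}, the new value is $\gr(Z,\{a,b,z\})\oplus Y(F)$. By Claim~\ref{clm-test}, some move of this type gives the value $0$ if and only if $Y(F)\notin\Lambda$.
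\item \emph{$z=b$ or $z\in B\setminus V(Z)$.} The page $Z$ contributes $2k$ to the nim-sum, and every other page contributes less than $2k$. Since $2k$ is a power of two, the new value is not $0$, and $z$ is not winning.
\item \emph{$z\in A\cap V(Z)$.} By Claim~\ref{clm-pages}(i), every vertex of $B$ is a legal answer. The answer $b$ would lead to the value $h=\gr(Z,\{a,b,z\})\oplus Y(F)$, and $h<2k$ by Claim~\ref{clm-test}. If $h=0$, the opponent selects $b$. Otherwise, the opponent reduces a heap of $R$ from $2k-1$ to the smaller size $(2k-1)\oplus h$. In both cases the resulting value is $0$, so $z$ is not winning.\qedhere
\end{enumerate}
\end{proof}

\begin{claim}
\label{clm-simulation}
If $Y(F)=\ell(v)$, then $(G,S_F)$ has the same outcome as the position $(H-F,v)$ of \UEG.
\end{claim}

\begin{proof}
We use induction on $|E(H)\setminus F|$. By Claim~\ref{clm-deviation}, a winning move in $(G,S_F)$ must be some $x_e$ with $e\notin F$. This move leads to $(G,S_{F'})$, where $F'=F\cup\{e\}$ and $Y(F')=\ell(v)\oplus\delta_e$.

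If $e$ is not incident with $v$, then $Y(F')\notin\Lambda$ by~\eqref{eq-sidon}. The opponent then has a winning move by Claim~\ref{clm-deviation}, so $x_e$ is not winning. If $e=vv'$, then $Y(F')=\ell(v')$. By induction, $x_e$ is winning exactly when $(H-F',v')$ is \outP, that is, when sliding the token along $e$ is winning in $(H-F,v)$. So either both positions have a winning move or neither has. This includes the base case $F=E(H)$, where neither has.
\end{proof}

\medskip
\noindent\textbf{The final instance.}
Taking $F=\emptyset$ in Claim~\ref{clm-simulation} shows that $(G,\{a\})$ and $(H,s)$ have the same outcome. Let $G^+$ be given by Lemma~\ref{lem-first}, with $L$ as small as possible. The first player wins on $G^+$ if and only if the first player loses $(H,s)$. Since $k\leq 2n^3$ and each page has $O(k)$ vertices, $G^+$ has $O(n^5)$ vertices and is built in polynomial time. As PSPACE is closed under complement, hardness follows from Theorem~\ref{thm-ueg}.

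It remains to check the structure of $G^+$. It is connected, and it is bipartite because it consists of bipartite graphs glued along an edge, together with two pendant paths. Deleting $a$ turns the pages into trees that share only $b$, so $G^+-a$ is a forest. Since $G^+$ has a cycle, its treewidth is exactly two. In particular, it has no $K_4$ minor and is planar. In a plane embedding with $a$ on the outer face, deleting the vertices of that face leaves a forest, so $G^+$ is $2$-outerplanar. Finally, every component of $G^+-\{a,b\}$ is a path, possibly with leaves attached, and thus has pathwidth at most one. Adding $a$ and $b$ to all bags shows that $G^+$ has pathwidth at most three.
\end{proof}

\section{Further research}
\label{sec-future}

\CGG is polynomial at treewidth one and PSPACE-complete at treewidth two. The same jump occurs between outerplanar and $2$-outerplanar graphs, and between feedback vertex number zero and one. For pathwidth, our results leave exactly one case undecided, namely pathwidth two.

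Our reduction needs many pages around the same edge, so it creates vertices of large degree and large $K_{2,t}$ minors. Is the game polynomial on graphs of treewidth two and bounded degree? Does polynomial-time solvability extend from $K_{2,3}$-minor-free graphs to $K_{2,t}$-minor-free graphs, for each fixed $t$?

Finally, both proofs depend on the nim-sum, and so neither applies to mis\`ere play. Lemma~\ref{lem-arc} does not involve the winning condition, and could be a starting point for the mis\`ere game on outerplanar graphs.

\end{document}
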